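# SHARED EQUATIONS, SEPARATE ORDERS: A WINDOW OF SAMPLE SIZES WITH SUPEREXPONENTIAL COST UNDER RANDOMIZED ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SEAM fits two regimes of a linear causal system with one description-length score. Each regime has its own causal order, and unchanged equations are counted once. With either feature alone, the score on $d$ variables can be maximized in $2^d\,\mathrm{poly}(d)$ steps. We study the cost of having both, for arbitrary algorithms and for data drawn from the model itself.

Our models are Gaussian and faithful, with known labels, no lags, unit noise variances and at most $k$ changed equations. Effects have size $\beta=d^{-a}$ and each regime has $n=d^b$ observations, for large fixed integers $a$ and $b$. The task is to find any description that scores within $\sqrt k\log(2n)$ of the true one. It takes polynomial time if $n\le\beta^{-2}$ or $n\ge d\beta^{-4}$. If $d^3\beta^{-2}\le n\le d^{-7}\beta^{-4}$, then under the randomized Exponential Time Hypothesis (ETH) it takes time $k^{\Theta(d)}$ for every sufficiently large constant $k$, and time $d^{\Theta(d)}$ for $k=d$. Under ordinary ETH, the same lower bounds hold for approximating the best score on worst-case data.

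## 1 INTRODUCTION

On a power line that serves houses with solar panels, electricity runs toward the houses at night and away from them at noon, while most of the surrounding grid works the same way all day. A causal model of such a system needs a different causal order in each state, and it should describe the unchanged part only once. SEAM (Anonymous, 2027) does both. For given regime labels, it uses an integer program to maximize a Gaussian score over pairs of directed acyclic graphs (DAGs). The search covers all parent sets only below ten variables. For larger systems, the candidate parents are screened.

We ask how far this exact search can be improved. One might hope for a running time near $2^d$, which dynamic programming achieves for a single DAG (Ott et al., 2004; Koivisto & Sood, 2004; Silander & Myllymäki, 2006). The same program fits two DAGs that share nothing, one at a time. It also fits two DAGs that share equations and have a common order.

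Earlier work leaves the combined problem open. Structure learning is NP-hard, also in the large-sample limit (Chickering, 1996; Chickering et al., 2004), but this is compatible with a $2^d$ algorithm. Oates et al. (2016) solve a joint problem without a common order by integer programming. Superexponential lower bounds are known for graph homomorphism and subgraph isomorphism (Cygan et al., 2017), where the reduction may choose arbitrary graphs. Here the constraints must come from two linear orders, and the costs must come from a Gaussian likelihood on a random sample.

We find that the answer depends on the sample size. With effects of size $\beta$, edges become visible at about $\beta^{-2}$ observations and their directions at about $\beta^{-4}$. In between, the reward for sharing must choose the directions, and this choice is superexponentially hard.

**Contributions.**

- **Hard instances** (Section 3). We encode 3-coloring on $\Theta(d\log k)$ vertices in a family of Gaussian systems with $d$ variables and at most $k$ changed equations.
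- **Lower bounds** (Theorems 1(ii) and 2). Under randomized ETH and for large $k$, nearly matching the true score inside the window takes time $k^{\Omega(d)}$, even for the weak-effect models of Assumption 1. Under ETH, approximating the optimal score on worst-case data is equally hard.
- **Tightness** (Theorem 1(i), (iii) and Proposition 3). For these models, both ends of the window are correct up to fixed powers of $d$. The running time is correct up to the constant in the exponent.

## 2 PROBLEM SETUP

**Model.** In regime $r\in\{0,1\}$, an observation $x\in\mathbb R^d$ satisfies $x=B_r^\top x+\varepsilon$, where the support of $B_r$ is a DAG $G_r$. Equation $j$ has *changed* if column $j$ differs between $B_0$ and $B_1$. Fix integers $a,b$ and put
$$\beta=d^{-a},\qquad n=d^b,\qquad N=2n .$$

**Assumption 1** (Weak-effect models)**.**

- *(i) Data.* There are $n$ independent observations from each regime. Labels are known, there are no lags, and $\varepsilon\sim\mathcal N(0,I)$.
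- *(ii) Effects.* Nonzero coefficients have modulus in $[\beta,2\beta]$, and each regime is faithful to its graph.
- *(iii) Changes.* At most $k$ equations change. Entries that differ between $B_0$ and $B_1$ differ by at least $\beta$.

**Descriptions and their score.** We use the definitions of Anonymous (2027). A *description* $M$ consists of two DAGs, a sign matrix $D=\mathrm{diag}(\pm1)$ called the gauge, and a type for each equation.

- A *shared* equation has one parent set and one variance, and its coefficients satisfy $B_1[i,j]=D_{ii}D_{jj}B_0[i,j]$.
- A *graded* equation is the same but has two variances.
- A *regime-specific* equation has separate parents and parameters in the two regimes.

Up to a constant that depends on the labels, the score is
$$Q(M)=\ell(M)-\sum_{\vartheta}\tfrac12\log n_\vartheta-\sum_P|P|\log(d-1)-\log\binom d{k(M)}-\log\binom d{s(D)} .\tag{1}$$
Here $\ell(M)$ is the maximized Gaussian log-likelihood. The first sum runs over parameters, with $n_\vartheta=N$ for a pooled parameter and $n_\vartheta=n$ otherwise. The second runs over parent sets. The number $k(M)$ counts equations that are not shared, and $s(D)$ counts flipped signs. Every parent set is a candidate.

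**Target.** The *true description* $M^\star$ has graphs $G_0,G_1$ and the identity gauge. Its changed equations are regime-specific and the others are shared. An algorithm *matches the truth* if, for every model satisfying Assumption 1, it returns with probability at least $2/3$ a description $\hat M$ with
$$Q(\hat M)\ \ge\ Q(M^\star)-\sqrt k\,\log N .\tag{2}$$
It need not find the true graphs or the optimum, and $\hat M$ may have any number of changed equations. Data are rounded to $d$ binary places before they are read and scored.

**Complexity hypotheses.** ETH states that, for some $\epsilon>0$, no algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\epsilon\nu})$ (Impagliazzo et al., 2001). Randomized ETH says the same of bounded-error randomized algorithms (Dell et al., 2014).

We call a function $k=k(d)$ *regular* if it is computable in polynomial time and satisfies $k(d)\le d$ and $k(d+1)\le2k(d)$ for all large $d$. Constants and $k=d$ are regular.

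## 3 THE HARD INSTANCES

**Two orders as a picture in the plane.** Give each variable its ranks in the two causal orders as coordinates. An edge into a shared equation has the same direction in both regimes, so its ends are comparable in the coordinatewise order. This suggests an intermediate problem. We index coordinates by $0$ and $1$.

An instance of *chain placement* consists of an integer $m\ge1$, a graph $H$, and a nonempty list of points in $\{0,\dots,m-1\}^2$ for each vertex. Each list increases strictly in both coordinates. A *placement* chooses a point $\pi(v)$ from the list of each vertex $v$, so that $\pi(u)\le\pi(v)$ or $\pi(v)\le\pi(u)$ for every edge $uv$. Lemma 6 shows that this problem is hard.

**Variables.** Given an instance, let $t=\lceil4\sqrt k\rceil$. We create:

- a *core* variable for each vertex of $H$ and for each grid point $g\in\{0,\dots,m\}^2$;
- a set $K_g$ of $t$ variables for each grid point, with $K=\bigcup_gK_g$;
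- a set $U$ of $6|K|$ variables;
- isolated variables that bring the total to $d$.

**Adjacencies.** Let $\prec_r$ be the lexicographic order on the grid that compares coordinate $r$ first. For a vertex $v$ of $H$, write its list as $f^1<\dots<f^l$. Joining a variable to a set means joining it to every member. We define three sets of pairs.

- $E$ contains the edges of $H$, joins each $g$ to $K_g$, and joins each $v$ to $K_{f^1}$. For each $i<l$, it also joins $v$ to the two *corners* $(f^i_0,f^{i+1}_1)$ and $(f^{i+1}_0,f^i_1)$.
- $E_0$ joins $g$ to $K_{g'}$ whenever $g'$ is the $\prec_0$-successor of $g$. It joins each $v$ to $K_{(f^l_0,\,m)}$ and each member of $U$ to $K$.
- $E_1$ joins $g$ to $K_{g'}$ whenever $g'$ is the $\prec_1$-successor of $g$. It joins each $v$ to $K_{(m,\,f^l_1)}$.

These sets are disjoint, because no grid point has the same successor in both orders and no list uses the coordinate $m$. Regime $r$ will have skeleton $E\cup E_r$.

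**Data.** Let $C_r$ be the adjacency matrix of $E\cup E_r$. An observation of regime $r$ is
$$x=\big(I+\tfrac\beta2C_r\big)\xi,\qquad \xi\sim\mathcal N(0,I).\tag{3}$$
Generating these data requires no orientation of the edges. Inside the window, however, whenever a placement exists they are indistinguishable from a sample of a model in which exactly the equations of $K$ change.

## 4 THEORY

Theorem 1 locates the hard sample sizes, Theorem 2 treats worst-case data, and Proposition 3 gives the matching algorithm. Appendix A contains the proofs.

**Theorem 1** (The hard window)**.** *There is an absolute constant $C_\ast$ such that the following holds under Assumption 1, for all fixed integers $a,b\ge C_\ast$.*

- *(i)* Few observations. *If $n\le\beta^{-2}$, the description with no edges and all equations shared scores at least $Q(M^\star)$, with probability tending to one.*
- *(ii)* The window. *Assume randomized ETH. There are constants $c>0$ and $k_0$, independent of $a$ and $b$, with the following property. If*
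$$d^3\beta^{-2}\le n\le d^{-7}\beta^{-4}\tag{4}$$
*and $k\ge k_0$ is regular, then no algorithm matches the truth in time $O(k^{cd})$. This remains so if the algorithm is given both skeletons and the set of changed equations.*
- *(iii)* Many observations. *If $n\ge d\beta^{-4}$, a polynomial-time algorithm returns $M^\star$ with probability tending to one.*

For constant $k$, part (ii) says that the base of the exponential must grow polynomially with the number of changed equations. For $k=d$, it excludes time $2^{o(d\log d)}$. The upper end of the window already appears in the analysis of SEAM: a two-variable reversal has detection gap $\frac12\log(1+\beta^4/4)$ per observation (Anonymous, 2027, Section 4).

**Theorem 2** (The optimal score)**.** *Assume ETH. There are constants $c>0$ and $k_0$ with the following property. Let $a,b\ge C_\ast$ satisfy (4), and let $k\ge k_0$ be regular. Consider the maximum of $Q$ over descriptions with at most $k$ regime-specific equations. No deterministic algorithm approximates it to within $\frac12\sqrt k\log N$ in time $O(k^{cd})$ on all labeled data sets with $n$ observations per regime.*

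For $k=d$, this maximum is the value of SEAM's integer program without screening. The best one-regime score takes only $2^d\,\mathrm{poly}(d)$ steps. Hence the bound $d^{\Omega(d)}$ also holds for the difference of the two scores, which is SEAM's statistic $T$ with the labels held fixed.

**Proposition 3** (Matching search)**.** *Fix the labels and the gauge, and let $k\ge1$. For any data, the best description with at most $k$ regime-specific equations can be found with*
$$\mathrm{poly}(d)\,(k+1)^d\sum_{i\le k}\binom di\ \le\ \mathrm{poly}(d)\,(2k+2)^d$$
*evaluations, additions and comparisons of single-equation costs.*

With the identity gauge, this search includes $M^\star$ and so matches the truth. Under the conditions of Theorem 1(ii), the cost is therefore $k^{\Theta(d)}$.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The lower bounds are conditional and asymptotic. Our $c$ is small and our $k_0$ is large, so they say nothing about five-variable systems. The hard models have polynomially small effects and some variables of large degree. A screen that keeps a bounded number of candidate parents leaves only $2^{O(d)}$ descriptions, and it excludes these models. The hardness concerns finding a short description, not estimating the distribution. Theorem 1(iii) uses equal noise variances, and factors polynomial in $d$ remain open at both ends of the window.

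**Conclusion.** Under ETH, no change of solver can make SEAM's unrestricted structure step single-exponential. Under randomized ETH, the obstacle persists for a correctly specified model and an approximate answer. For the models studied here, it disappears once the sample is large enough to orient each regime on its own.

## A PROOFS

Limits are taken as $d\to\infty$ with $a,b$ fixed, uniformly over models and descriptions. We write $S_r$ for the empirical second-moment matrix of regime $r$, and $|\cdot|_\infty$ for the largest absolute entry. Put
$$\delta=C'\sqrt{(\log d)/n}.$$
By Bernstein's inequality and a union bound, the absolute constant $C'$ can be chosen so that the following holds. For centered Gaussian observations with variances at most 2, every entry of $S_r$ is within $\delta/2$ of the population covariance with probability tending to one. This bound absorbs the rounding error.

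### A.1 The score near independence

An *entry* is a set $e=\{i,j\}$, either a pair or a singleton. Its data vector is
$$\hat\mu_e=\big((S_0-I)[i,j],\ (S_1-I)[i,j]\big)\in\mathbb R^2 .$$
Each parameter of a description $M$ belongs to exactly one entry. The description assigns to each entry a subspace $V_e(M)\subseteq\mathbb R^2$ and a charge in (1):

| entry | subspace | meaning | charge |
|---|---|---|---|
| pair | $\{0\}$ | no edge | $0$ |
| pair | axis $r$ | edge in $G_r$ only, into a regime-specific equation | $\frac12\log n+\log(d-1)$ |
| pair | $\{(y,y)\}$ or $\{(y,-y)\}$ | edge in both graphs, into one shared or graded equation | $\frac12\log N+\log(d-1)$ |
| pair | $\mathbb R^2$ | an edge in each graph, into regime-specific equations | $\log n+2\log(d-1)$ |
| singleton | $\{(y,y)\}$ | shared equation | $\frac12\log N$ |
| singleton | $\mathbb R^2$ | graded or regime-specific equation | $\log n$ |

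The list is complete: an edge into a shared or graded equation lies in both DAGs, so its reverse lies in neither. Replacing a subspace by a strictly larger one raises the charge by at least $\frac12\log(n/2)$.

A *pattern* $V=(V_e)$ is any choice of these subspaces, whether or not a description realizes it. Define
$$R(V)=\frac n2\sum_{\text{pairs}}\mathrm{dist}(\hat\mu_e,V_e)^2+\frac n4\sum_{\text{singletons}}\mathrm{dist}(\hat\mu_e,V_e)^2,$$
$$\tilde Q(V)=\ell_{\rm sat}-R(V)-\sum_e\mathrm{charge}(V_e)-\log\binom d{k(V)} .$$
Here $\ell_{\rm sat}$ is the log-likelihood maximized over two unrestricted covariances, and $k(V)$ counts the singletons with $V_e=\mathbb R^2$.

**Lemma 4** (The fit depends on the pattern)**.** *Suppose that $|S_r-I|_\infty\le\rho$ for both regimes, where $nd^7\rho^4\le81$. Then every description satisfies*
$$\sqrt{\ell_{\rm sat}-\ell(M)}=\sqrt{R(V(M))}+O(d^{-3/2}).$$

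*Proof.* Let $\eta=d\rho$, so that $\eta\to0$ and $\|S_r-I\|_F\le\eta$. A parameter $(B_r,\Omega_r)_{r=0,1}$, with diagonal variance matrices $\Omega_r$, has covariances $\Sigma_r=(I-B_r)^{-\top}\Omega_r(I-B_r)^{-1}$. Its log-likelihood is $\ell_{\rm sat}-n\sum_r\mathrm{KL}(S_r,\Sigma_r)$, where
$$\mathrm{KL}(S,\Sigma)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)$$
and the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}S$. Taylor expansion and the Neumann series give
$$\sqrt{\mathrm{KL}(S,\Sigma)}=\tfrac12\big(1+O(\eta)\big)\|S-\Sigma\|_F\qquad\text{if }\|S-I\|_F,\ \|\Sigma-I\|_F=O(\eta),\tag{5}$$
$$\|\Sigma_r-\Omega_r-B_r-B_r^\top\|_F=O(\eta^2)\qquad\text{if }\|B_r\|_F,\ \|\Omega_r-I\|_F=O(\eta).\tag{6}$$

Consider two functions of the parameters of $M$:
$$\Phi=\Big(n\sum_r\mathrm{KL}(S_r,\Sigma_r)\Big)^{1/2},\qquad \Psi=\Big(\frac n4\sum_r\|S_r-\Omega_r-B_r-B_r^\top\|_F^2\Big)^{1/2}.$$
The minimum of $\Phi^2$ is $\ell_{\rm sat}-\ell(M)$. The function $\Psi^2$ separates over entries, and its minimum is $R(V(M))$. The minimizer of $\Psi$ is given by an orthogonal projection, so it has $\|B_r\|_F,\|\Omega_r-I\|_F=O(\eta)$.

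The same bounds hold for any parameter at which $\Phi$ is no larger than at $B_r=0$, $\Omega_r=I$. Indeed, such a parameter has $\mathrm{KL}(S_r,\Sigma_r)=O(\eta^2)$. Hence $\sum_i(\lambda_i^{-1}-1)^2=O(\eta^2)$ and $\|\Sigma_r-I\|_F=O(\eta)$. In a DAG model, an equation $j$ with parents $P$ has coefficients $\Sigma_{PP}^{-1}\Sigma_{Pj}$ and variance $\Sigma_{jj}-\Sigma_{jP}\Sigma_{PP}^{-1}\Sigma_{Pj}$. Since $\|\Sigma_{PP}^{-1}\|\le2$, summing over $j$ gives the bounds.

On this region, (5) and (6) give $|\Phi-\Psi|=O(\sqrt n\,\eta^2)=O(d^{-3/2})$. The two minima differ by no more than this. □

**Lemma 5** (Price of an extra parameter)**.** *Assume the hypothesis of Lemma 4. Suppose that $\|\hat\mu_e\|\le2\delta$ for every singleton, and that a pattern $V$ has $\mathrm{dist}(\hat\mu_e,V_e)\le2\delta$ for every pair. Let $M$ satisfy $V_e\subseteq V_e(M)$ for every pair. Let $u^+$ count the entries with $V_e\subsetneq V_e(M)$, and let $u^-$ count the singletons with $V_e\supsetneq V_e(M)$. Then*
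$$Q(M)\le\tilde Q(V)-\big(\tfrac13u^+-u^-\big)\log N+o(1).$$
*If $V(M)=V$ and $M$ has the identity gauge, then $Q(M)=\tilde Q(V)+o(1)$.*

*Proof.* We have $R(V(M))=O(d^2n\delta^2)=O(d^2\log d)$. Lemma 4 therefore gives $\ell(M)=\ell_{\rm sat}-R(V(M))+o(1)$. Thus $Q(M)$ equals $\tilde Q(V(M))+o(1)$ minus the gauge charge, which is nonnegative and vanishes for the identity.

Now change $V$ into $V(M)$ one entry at a time. Each step changes the binomial term by at most $\log d$.

An enlargement lowers $R$ by at most $2n\delta^2$. It therefore lowers $\tilde Q$ by at least
$$\tfrac12\log(n/2)-(2C'^2+1)\log d\ \ge\ \tfrac13\log N ,$$
provided that $b\ge C_\ast$ and $C_\ast$ is large enough.

Shrinking the subspace of a singleton cannot lower $R$. It therefore raises $\tilde Q$ by at most $\frac12\log(n/2)+\log d\le\log N$. □

### A.2 Chain placement is hard

The next reduction stores $\Theta(\log m)$ symbols of a coloring in the positions of three vertices.

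**Lemma 6** (Compressing a coloring problem)**.** *Let $p$ be a sufficiently large prime and $w=\lfloor\frac12\log_3p\rfloor$. Let $F$ be a graph with $\nu\ge p^6$ vertices and maximum degree at most four. One can list at most $2^{57\nu/w}$ instances of chain placement, in time $2^{57\nu/w}\mathrm{poly}(\nu)$, such that $F$ is 3-colorable if and only if one of them has a placement. Each instance has $m=2p^4$ and at most $171\nu/w$ vertices.*

*Proof.* An *incidence* of $F$ is an edge together with one of its ends. The graph is 3-colorable exactly when its incidences can be 3-colored according to two rules:

- (R) incidences of the same vertex have equal colors;
- (C) the two incidences of an edge have different colors.

*Step 1: cells.* Take an array with $q=p^2$ rows and $q$ columns, numbered from 0. Spread the vertices of $F$ evenly over the rows, so that each row has at most $8\nu/q$ incidences. An incidence will lie in the cell given by the row of its vertex and the column of its edge.

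Assign the edges to columns one at a time. For each edge, choose the column that minimizes the sum of the current loads of the cells its two incidences would enter. By averaging, this sum is at most $16\nu/q^2$. At the end, every cell has at most $16\nu/q^2+2\le18\nu/q^2$ incidences. Rule (R) acts within rows, and rule (C) acts within columns.

*Step 2: words and slopes.* Split the incidences of each cell into at most $L=\lceil18\nu/(wq^2)\rceil$ ordered *words*, each of length at most $w$. Note that $p\le L\le19\nu/(wq^2)$. Call two distinct words *linked* if a rule relates an incidence of one to an incidence of the other. Each word is linked to at most $4w\le p/2$ others.

Give each word a *slope* $\sigma\in\{0,\dots,p-1\}$ so that linked words have different slopes and no cell has more than $h=\lceil2L/p\rceil$ words of one slope. A greedy choice succeeds: fewer than $p/2$ slopes are full in the current cell, and at most $p/2$ are used by linked words.

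Add empty words until each cell has exactly $h$ words of each slope, and number these $1,\dots,h$. The total number of words is
$$W=q^2ph\le3q^2L\le57\nu/w .$$

*Step 3: blocks.* Write rows and columns in base $p$, as $\alpha=p\alpha_1+\alpha_2$ and $\gamma=p\gamma_1+\gamma_2$. Put two words in the same *block* if they have the same slope $\sigma$, the same number, and the same values of
$$\alpha_1-\gamma_1\in\mathbb Z,\qquad \alpha_2-\sigma\alpha_1\bmod p,\qquad \gamma_2-\sigma\gamma_1\bmod p .$$
There are at most $ph(2p-1)p^2\le2W/p$ blocks. They have two properties.

- (B1) A word of a block is determined by $\alpha_1$. So a block has at most $p$ words, and their rows and columns both increase strictly with $\alpha_1$.
- (B2) Blocks of different slopes have at most one row and at most one column in common. This is because lines of different slopes in $\mathbb F_p^2$ meet in one point.

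*Step 4: inventories.* A *value* is an element of $\{1,2,3\}^w$. Writing a value in a word colors the incidences of that word, and unused symbols are ignored. An *inventory* specifies, for each block, a multiset of values whose size is the number of words in the block. We call the members of these multisets *tokens*. Since $3^w\le\sqrt p$ and $p$ is large, the number of inventories is at most
$$(p+1)^{\sqrt p\,\cdot\,2W/p}\le2^W .$$
We build one instance for each inventory.

Number the tokens of each block from 0. Token $j$ of a block of slope $\sigma$ gets the *lane* $\lambda=p\sigma+j\in\{0,\dots,q-1\}$. Two distinct tokens have different lanes if they lie in one block or in blocks of different slopes.

*Step 5: the instance.* Define points of $\{0,\dots,2q^2-1\}^2$ by
$$\mathbf x(\alpha,\lambda)=(q\alpha+\lambda,\ \ q\alpha+q-1-\lambda),$$
$$\mathbf z(\alpha,\gamma)=(q\alpha+q-1,\ \ q^2+q\gamma),$$
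$$\mathbf y(\gamma,\lambda)=(q^2,q^2)+\mathbf x(\gamma,\lambda).$$
Comparing coordinates gives two facts.

- (P1) For $\lambda\ne\lambda'$, the points $\mathbf x(\alpha,\lambda)$ and $\mathbf x(\alpha',\lambda')$ are comparable exactly when $\alpha\ne\alpha'$. The same holds for $\mathbf y$.
- (P2) The point $\mathbf z(\alpha,\gamma)$ is comparable with $\mathbf x(\alpha',\lambda)$ exactly when $\alpha'\le\alpha$. It is comparable with $\mathbf y(\gamma',\lambda)$ exactly when $\gamma\le\gamma'$.

A token $\tau$ with lane $\lambda$ contributes three vertices to $H$.

- The list of $X_\tau$ contains $\mathbf x(\alpha,\lambda)$ for each row $\alpha$ of its block.
- The list of $Y_\tau$ contains $\mathbf y(\gamma,\lambda)$ for each column $\gamma$ of its block.
- The list of $Z_\tau$ contains $\mathbf z(\alpha,\gamma)$ for each word of its block, in cell $(\alpha,\gamma)$, inside which the value of $\tau$ breaks neither rule.

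By (B1), all lists increase strictly. We discard the inventory if a list is empty. The edges of $H$ are:

1. $X_\tau X_{\tau'}$ and $Y_\tau Y_{\tau'}$, for distinct tokens of one block;
2. $X_\tau Z_\tau$ and $Z_\tau Y_\tau$, for every token;
3. $X_\tau X_{\tau'}$, whenever the blocks of $\tau$ and $\tau'$ contain linked words $\omega$ and $\omega'$ such that writing $\tau$ in $\omega$ and $\tau'$ in $\omega'$ breaks (R) between them;
4. $Y_\tau Y_{\tau'}$, under the same condition with (C) in place of (R).

The instance has $3W\le171\nu/w$ vertices.

*Step 6: a coloring gives a placement.* Take values that represent a coloring obeying both rules, and take their inventory. Put the three vertices of each token at the row, the cell and the column of its word. Edges of types 1 and 2 are satisfied by (P1) and (P2).

For an edge of type 3, the two blocks have different slopes. By (B2), the row containing $\omega$ and $\omega'$ is their only common row. By (P1), the edge can fail only if $\tau$ sits in $\omega$ and $\tau'$ sits in $\omega'$, which would break (R). Type 4 is the same with columns.

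*Step 7: a placement gives a coloring.* Number the words of a block $1,\dots,l$ in increasing order. Let $j_X(\tau)$, $j_Z(\tau)$ and $j_Y(\tau)$ be the numbers of the words selected by the three vertices of $\tau$.

By the edges of type 1, both $j_X$ and $j_Y$ are bijections from the tokens of the block to $\{1,\dots,l\}$. By the edges of type 2, $j_X\le j_Z\le j_Y$. Summing over the tokens forces equality throughout. Each word thus receives exactly one token, whose value we write in it.

The lists of the vertices $Z_\tau$ exclude violations inside a word. A violation of (R) between two words would put the ends of a type 3 edge in one row with different lanes, contrary to (P1). Type 4 edges exclude violations of (C) in the same way. □

### A.3 From placements to descriptions and back

Apply the construction of Section 3 to an instance of chain placement. Define a pattern $V^\circ$ as follows. For a pair $e$, let $V^\circ_e$ be the span of $(C_0[e],C_1[e])$. Give the singletons of $K$ the subspace $\mathbb R^2$, and give the other singletons the line $\{(y,y)\}$. Put $Q^\circ=\tilde Q(V^\circ)$.

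**Lemma 7** (Encoding and decoding)**.** *Assume (4) and $k\le d$, and suppose that*
$$|S_r-I-\beta C_r|_\infty\le\delta\qquad(r=0,1).\tag{7}$$

- *(a) A placement determines DAGs with skeletons $E\cup E_0$ and $E\cup E_1$ in which exactly the variables of $K$ have different parent sets. The description that makes these equations regime-specific, shares all others and uses the identity gauge has score $Q^\circ+o(1)$.*
- *(b) For large $d$, any description with $Q(M)\ge Q^\circ-\sqrt k\log N-1$ yields a placement in polynomial time.*

*Proof.* By (4), $\delta=o(\beta)$. So Lemmas 4 and 5 apply with $\rho=3\beta$ and $V=V^\circ$.

(a) Define order $r$ as follows. Start with $U$ and the isolated variables. Then go through the grid in the order $\prec_r$. At each point $g$, list $K_g$, then $g$, then the vertices placed at $g$, in an order that does not depend on $r$. Orient $E\cup E_r$ along order $r$.

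Both lexicographic orders extend the coordinatewise order, and every point of a list is comparable with every corner of that list. Hence each edge of $E$ gets the same direction in both regimes. Edges of $E$ that meet $K$ point away from $K$, because $K_g$ precedes $g$ and $f^1\le\pi(v)$.

Edges of $E_r$ point into $K$. For the edges at a vertex $v$, this follows from $\pi(v)\prec_0(f^l_0,m)$ and $\pi(v)\prec_1(m,f^l_1)$. For the others it is immediate.

Thus parent sets outside $K$ agree, while each member of $K$ has parents in $U$ in regime 0 only. The pattern of the description is $V^\circ$, and Lemma 5 gives its score.

(b) *Step 1: no adjacency is lost.* Suppose that $V_e^\circ\not\subseteq V_e(M)$ for some pair. Distinct lines in the table meet at angles of at least $45^\circ$. Therefore
$$\mathrm{dist}(\hat\mu_e,V_e(M))\ge\beta/\sqrt2-\sqrt2\,\delta\ge\beta/2 ,$$
and $R(V(M))\ge n\beta^2/8\ge d^3/8$. By Lemma 4, $Q(M)\le\ell_{\rm sat}-d^3/9$. But $Q^\circ\ge\ell_{\rm sat}-O(d^2\log N)$, which contradicts the assumed score.

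So Lemma 5 applies to $M$ and gives
$$\tfrac13u^+-u^-\le\sqrt k+o(1).\tag{8}$$
Moreover, the subspace of each pair in $E_r$ contains axis $r$. Such a pair is therefore an edge of the regime-$r$ graph of $M$, and its head is regime-specific.

*Step 2: all of $K$ is regime-specific.* If some member of $K$ is not, then Step 1 makes every member of $U$ regime-specific. Then $u^+\ge6|K|$ and $u^-\le|K|$. The left side of (8) is at least $|K|\ge4\sqrt k$, a contradiction. Hence $u^-=0$ and $u^+\le3\sqrt k+o(1)<t$.

*Step 3: forced directions.* A pair in $E$ meets $K$ at most once. Since $u^+<t$, each $K_g$ has a member $s_g$ such that every pair $e\in E$ containing $s_g$ has $V_e(M)=\{(y,y)\}$. The heads of these edges are shared or graded, so the edges point away from $s_g$ in both graphs.

Every core variable is joined in $E$ to some $s_g$, so every core variable is shared or graded. This has two consequences.

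- A pair of $E_r$ between a core variable and $s_g$ points to $s_g$ in regime $r$.
- A pair of $E$ between two core variables is an edge with the same direction in both regimes.

*Step 4: reading off the placement.* Choose a topological order $<_r$ of each graph. If $g'$ is the $\prec_r$-successor of $g$, then $s_g<_rg<_rs_{g'}$. For a core variable $v$, let $\pi_r(v)$ be coordinate $r$ of the last $g$ with $s_g<_rv$. Then $\pi(g)=g$, and $u<_rv$ implies $\pi_r(u)\le\pi_r(v)$. Hence core variables joined in $E$ have comparable images under $\pi$. This covers the edges of $H$.

It remains to check the lists. Let $v$ have the list $f^1<\dots<f^l$. Its edges to $K$ give $f^1\le\pi(v)\le f^l$. For each $i<l$, the point $\pi(v)$ is comparable with both corners, and the corners are incomparable with each other. So $\pi(v)$ lies below both or above both, which means that
$$\pi(v)\le f^i\quad\text{or}\quad\pi(v)\ge f^{i+1}.$$
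For the least $i$ with $\pi(v)\le f^i$, we obtain $\pi(v)=f^i$. □

### A.4 Proofs of Theorem 1(ii) and Theorem 2 (lower bounds)

We use the following standard fact (Cygan et al., 2017, Lemma 1 of the arXiv version). Under ETH, there is $\epsilon>0$ such that 3-colorability of $\nu$-vertex graphs of maximum degree four cannot be decided in time $2^{\epsilon\nu}\mathrm{poly}(\nu)$. The reductions behind this fact are deterministic. Under randomized ETH, it therefore holds for randomized algorithms.

**Parameters.** Let $F$ be such a graph with $\nu$ large, and put $A=34200$. Choose the least $d$ with $d\log_2k(d)\ge A\nu$. Then $d\to\infty$ with $\nu$, and regularity gives $d\log_2k\le4A\nu$. Choose a prime $p\in[\frac12k^{1/20},k^{1/20}]$. If $k_0$ is large enough, the following hold.

- We have $p^6\le(4A\nu)^{0.3}\le\nu$ and $w\ge\frac1{100}\log_2k$, so Lemma 6 applies.
- The lemma gives at most $2^{5700\nu/\log_2k_0}\le2^{\epsilon\nu/3}$ instances. Each has at most $17100\nu/\log_2k\le d/2$ vertices.
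- The grid has at most $9k^{0.4}$ points, so $|K|\le45k^{0.9}$. The grid, $K$ and $U$ together have at most $8|K|\le k/2\le d/2$ variables.

The construction of Section 3 thus fits into $d$ variables and has $|K|\le k$. Put $c=\epsilon/(12A)$, so that $k^{cd}\le2^{\epsilon\nu/3}$. Running an $O(k^{cd})$-time algorithm once per instance takes total time $2^{2\epsilon\nu/3}\mathrm{poly}(\nu)$. It remains to show that these runs decide whether $F$ is 3-colorable.

**Proof of Theorem 1(ii).** For each instance, draw $n$ observations per regime from (3). Their rounded values can be sampled in polynomial time with total variation error $o(1)$. Run the assumed algorithm up to its time bound, supplying the skeletons $E\cup E_r$ and the set $K$. Try to decode its output by Lemma 7(b), and accept only if the result is a valid placement. This procedure never accepts a graph that is not 3-colorable.

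Now suppose that an instance has a placement, and take the DAGs of Lemma 7(a). Choose coefficients in $[\beta,\beta+\beta^2]$, equal across regimes on $E$, and use unit variances.

Almost every such choice makes both regimes faithful. Indeed, unfaithfulness is the vanishing of one of finitely many polynomials, and every DAG has a faithful linear Gaussian parametrization (Spirtes et al., 2000, Theorem 3.2). Rescaling the variables gives a faithful parametrization with unit variances, so the polynomials remain nonzero when the variances are fixed at one. We fix a faithful choice. This model satisfies Assumption 1, and its true description $M^\star$ is the one in Lemma 7(a).

By (6), the covariances of this model are $I+\beta C_r+O(d^2\beta^2)$ in Frobenius norm. So are the covariances $(I+\frac\beta2C_r)^2$ of (3). By (5) and (4), the divergence between the two full samples is
$$O(nd^4\beta^4)=O(d^{-3}).$$
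Pinsker's inequality shows that the algorithm achieves (2) on our data with probability at least $2/3-o(1)$.

Condition (7) holds with probability tending to one, because $|\beta^2C_r^2|_\infty\le d\beta^2\le\delta/2$. When both (2) and (7) hold, Lemma 7(a) gives $Q(\hat M)\ge Q^\circ-\sqrt k\log N-o(1)$, and Lemma 7(b) returns a placement. A constant number of repetitions contradicts randomized ETH. □

**Proof of Theorem 2.** Take a Hadamard matrix whose order is a power of two in $[d,2d)$, and keep its first $d$ columns. In (3), let $\xi$ run cyclically through its rows. Then $|n^{-1}\sum\xi\xi^\top-I|_\infty\le2d/n$, so (7) holds deterministically for large $d$.

By Lemma 7, the maximum score is at least $Q^\circ-o(1)$ if a placement exists. Otherwise it is less than $Q^\circ-\sqrt k\log N-1$. The number $Q^\circ$ can be computed to any fixed accuracy in polynomial time. An approximation of the maximum to within $\frac12\sqrt k\log N$ therefore decides each instance, contradicting ETH. □

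### A.5 Proof of Theorem 1(i) and (iii) (outside the window)

Since $\|B_r\|_F\le2d\beta$, the Neumann series gives
$$\Sigma_r=I+B_r+B_r^\top+B_r^2+(B_r^\top)^2+B_r^\top B_r+O(d^3\beta^3)\tag{9}$$
in Frobenius norm. We work on the event $|S_r-\Sigma_r|_\infty\le\delta/2$, whose probability tends to one.

**(i)** Here $|\Sigma_r-I|_\infty\le3\beta\le3n^{-1/2}\le\delta/2$, so $|S_r-I|_\infty\le\delta$. Let $M_0$ be the description with no edges, all equations shared and the identity gauge. Apply Lemma 5 with $\rho=\delta$ and $V=V(M_0)$.

For $M=M^\star$ we have $u^-=0$. Either $M^\star=M_0$, or $u^+\ge1$ and $Q(M^\star)\le Q(M_0)-\frac13\log N+o(1)$. □

**(iii)** Here $\delta=o(\beta^2)$. By acyclicity, $B_r^2$ has zero diagonal. For $a\ge4$, equation (9) therefore gives
$$S_r[i,j]=B_r[i,j]+B_r[j,i]+o(\beta/d)\qquad(i\ne j),$$
$$S_r[j,j]=1+\sum_{i\in\mathrm{pa}_r(j)}S_r[i,j]^2+o(\beta^2).$$
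Thresholding $|S_r[i,j]|$ at $\beta/2$ recovers the skeleton.

To orient it, grow a set $O$ that is closed under taking parents, starting from the empty set. For $j\notin O$, every neighbor of $j$ in $O$ is a parent of $j$. The quantity
$$S_r[j,j]-1-\sum_{i\in O,\ i\text{ adjacent to }j}S_r[i,j]^2$$
is $o(\beta^2)$ if all parents of $j$ lie in $O$, and is at least $(1-o(1))\beta^2$ otherwise. Repeatedly adding a variable whose value is below $\beta^2/2$ gives a topological order, and hence $G_r$.

Finally, equation $j$ has changed exactly when its parent sets differ or $|S_0[i,j]-S_1[i,j]|>\beta/2$ for some parent $i$. This determines $M^\star$. □

### A.6 Proof of Proposition 3 (matching search)

Apart from the term $\log\binom d{k(M)}$, the negative score is a constant plus a sum of single-equation costs. We handle that term by keeping a count of graded equations. One pass over subsets tabulates the least cost of each kind of equation with parents inside a given set. Descriptions without regime-specific equations have one DAG, and the usual subset program handles them.

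Otherwise, fix an ordered list $s_1,\dots,s_i$ of the regime-specific variables, where $1\le i\le k$. Insert the variables one at a time and give each a *level* in $\{1,\dots,i\}$. The variable $s_l$ gets level $l$. Let $O$ be the set inserted before the first regime-specific variable; its members must get level 1. Parents are chosen optimally under four rules.

- A shared or graded variable chooses among the earlier variables whose level is at most its own.
- In regime 1, each $s_l$ chooses among all earlier variables.
- In regime 0, $s_1$ chooses within $O$. This cost is paid when the first regime-specific variable is inserted.
- In regime 0, $s_l$ with $l\ge2$ chooses among all variables of level below $l$. This cost is paid at the end.

**Every run gives two DAGs.** The insertion order is topological for regime 1. For regime 0, list $O$, then $s_1$, the rest of level 1, $s_2$, the rest of level 2, and so on. Keep the insertion order within each group.

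**Every description is covered.** Let $O$ be its largest set of shared or graded variables that is closed under taking parents. Each of its graphs has a topological order beginning with $O$. By maximality, the next variable in either order is regime-specific.

Insert the variables in the order of regime 1, and list $s_1,\dots,s_i$ in the order of regime 0. Give each variable outside $O$ the index of the last $s_l$ at or before it in regime 0. All parent sets of the description then obey the four rules.

**Cost.** A state records the inserted set, its levels and the count of graded equations. Over all lists of length $i$, the number of states is at most
$$(d+1)\binom di\,i!\;2^i(i+1)^{d-i}\ \le\ (d+1)\binom di(k+1)^d,$$
since $i!\,2^i\le(i+1)^i$. Each state has polynomially many transitions. Summing over $i$ proves the bound. □

## B RELATED WORK IN MORE DETAIL

**One graph.** Beyond NP-hardness, Ordyniak & Szeider (2013) and Ganian & Korchemna (2021) study the parameterized complexity of learning one DAG from a table of local scores. The subset program rules out a superexponential lower bound for that problem. Our bounds exceed the cost of that program and hold for a fixed statistical score.

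**Several graphs.** Niculescu-Mizil & Caruana (2007) use greedy joint search, and Wang et al. (2020) assume a common order. The integer program of Oates et al. (2016) is the closest predecessor of SEAM's structure step. It penalizes differing edges rather than pooling equations. We know of no published bound that excludes single-exponential algorithms for such a joint score on sampled data.

**Superexponential lower bounds.** Traxler (2008) shows under ETH that the exponential base for binary constraint satisfaction grows with the domain size. Kim & Gonçalves (2013) treat general constraints on a single permutation. Two devices in Lemma 6 follow Cygan et al. (2017): grouping a bounded-degree coloring instance, and enumerating how often each value occurs. The arrangement in blocks and its realization by comparabilities in the plane adapt these devices to two causal orders.

**Weak effects and sample size.** Evans (2020) shows that DAG models with the same skeleton are tangent at independence, and he relates such contact to the difficulty of telling models apart. Lemma 4 is a quantitative form of this observation for two regimes. The algorithm of Theorem 1(iii) is a simple case of the known equal-variance approach (Peters & Bühlmann, 2014; Ghoshal & Honorio, 2018; Chen et al., 2019), included to locate the end of the window. That more data can reduce the computation needed for learning was shown in another setting by Decatur et al. (2000).
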